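# Commit First, Sample Later: Enumerating Edges of a Random Spanning Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Casel and Neubert showed that the edges of a spanning tree can be handed out one at a time, long before the tree is complete. We ask whether this remains possible when the tree must be *uniformly random*, so that no early commitment may bias the result.

For undirected graphs it does. On unweighted graphs with $n$ vertices and $m$ edges, given as adjacency arrays, we turn any sampler with a known time bound $\mathcal T$ into an enumeration algorithm without increasing its sampling error. With high probability, this algorithm needs no preprocessing and has delay $O(\mathcal T/n+\log n)$. For polynomially small error the delay becomes $O(\overline\Delta\log^2 n)$, where $\overline\Delta$ is the average degree, against a lower bound of $\Omega(\overline\Delta)$. We achieve the same delay for weighted random spanning trees and for uniformly random minimum spanning trees.

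On unweighted graphs of minimum degree $\delta$, a second algorithm fixes all but $\varepsilon n$ edges within $O(\frac{m}{\varepsilon\delta}\log n)$ steps, both in expectation. For regular graphs this is $O(\frac n\varepsilon\log n)$, which is optimal in terms of $n$ and $\varepsilon$ up to the logarithm.

For directed graphs, uniformity rules out efficient enumeration, even with a given root and all in- and out-degrees at most two.

## 1 Introduction

Many applications need a spanning tree drawn from a prescribed distribution. Random spanning trees yield sparse and robust networks [12], and they drive rounding algorithms for the traveling salesperson problem [4]. In both cases the tree is the input of a later step. That step could begin earlier if it received the tree edge by edge.

Casel and Neubert [10] study this kind of early output in terms of *preprocessing* time and the *delay* between consecutive edges. For undirected graphs, their algorithms first pick a linear number of easy edges. They release these edges slowly while a conventional algorithm completes the tree. This works because every forest extends to a spanning tree, and because the edges of a Borůvka step extend to a minimum spanning tree (MST).

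But does a *random* spanning tree have easy edges? An edge belongs to the uniform spanning tree with probability equal to its effective resistance, which depends on the entire graph. So an algorithm that has seen little of the input does not know the probability of the edges it commits to. It must still commit to linearly many of them, and later complete them to a tree with the right distribution.

**Our Contribution.** We show that this can be done in every undirected graph. The idea is to draw the *last* steps of a Markov chain on spanning trees first. These steps force many edges into the final tree, whatever the starting tree is. We emit those edges, sample the starting tree in the meantime, and then carry out the steps.

Table 1 lists the results for the four kinds of graphs considered in [10].

- For **undirected unweighted** graphs, the first $k\le n/4$ edges are available after $O(k+\log n)$ steps. The delay for the whole tree is of the order of the sampler's time per edge plus $\log n$. Both bounds hold with high probability. A second algorithm fixes almost the whole tree, and on regular graphs of large degree it does so in sublinear time (Section 3.1).
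- For **undirected weighted** graphs we obtain the same delay after $O(\overline\Delta\log n)$ preprocessing. This covers product-weighted trees and uniformly random MSTs (Section 3.2).
- For **directed unweighted** graphs of bounded degree with a given root, an arbitrary spanning tree can be enumerated with constant delay [10]. For a uniform one, emitting $\Theta(\log n)$ edges can already require linear time (Section 3.3).
- For **directed weighted** graphs, the first edge can require linear time (Section 3.4).

**Table 1.** Our results. Here $\mathcal T$ is the time bound of any sampler and $\delta$ is the minimum degree. Delay upper bounds hold with high probability. The first two upper bounds use adjacency arrays. The directed lower bounds hold for graphs with $m=\Theta(n)$.

| Problem Variant | Lower Bounds | Upper Bounds |
|---|---|---|
| Undirected unweighted | $\Omega(m)$ prep. or $\Omega(\overline\Delta)$ delay (Thm. 3) | $O(\mathcal T/n+\log n)$ delay, no prep. (Thm. 4) |
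| The same, all but $\varepsilon n$ edges | $\Omega(n/\varepsilon)$ time on some regular graphs (Thm. 3) | $O(\frac m{\varepsilon\delta}\log n)$ time, both in expectation (Thm. 7) |
| Undirected weighted | $\Omega(m)$ prep. or $\Omega(\overline\Delta)$ delay (Thm. 3) | $O(\mathcal T/n+\log n)$ delay, $O(\overline\Delta\log n)$ prep. (Thm. 8) |
| Directed unweighted | $\Omega(m)$ prep. or $\Omega(m/\log m)$ delay (Thm. 10) | ✗ |
| Directed weighted | $\Omega(m)$ prep. or delay (Thm. 11) | ✗ |

We take the enumeration model and the three-phase layout of our algorithms from [10]. The other ingredients come from work on sampling, which we now review.

The random walk algorithms of Aldous [1], Broder [9] and Wilson [24] fix edges as they run, but can pause for a long time. The Aldous–Broder walk needs $\Theta(k^2)$ expected steps for $k$ edges on a cycle, and the general bound is $O(k^3)$ [5]. Schild [22] reached total time $m^{1+o(1)}$. Anari, Liu, Oveis Gharan, Vinzant and Vuong [3] reached $O(m\log^2n)$ with polynomially small error, using an edge-exchange chain proposed in [21]. As given, that sampler determines its output only at the end. We know of no earlier algorithm for general graphs that fixes linearly many edges faster than it samples the whole tree.

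Our elementary move is a step of the Markov chain behind the Aldous–Broder theorem [1, 2, 9], with the root forgotten. Composing random maps backwards in time is the idea of coupling from the past [20], and Wilson [25] explains Aldous–Broder in these terms. We let the root jump, stop long before coalescence, and leave the remaining work to a black box. Our second algorithm is related to Hutchcroft's interlacement version of Aldous–Broder [14] and to Bowen's finitary interlacements [8], both designed for infinite graphs.

Several results relate random spanning trees to simpler objects:

- The random spanning tree of a contraction of $G$ can be coupled to lie inside that of $G$ [15, 16]. This is an existence statement and gives no efficient way to complete the smaller tree.
- Mészáros and Peled [17] couple the uniform spanning tree with the graph in which every vertex picks a random neighbor. For large minimum degree the two differ in few edges, but the coupling does not say which edges are safe.
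- Bitonti, Michel and Scott [6] reattach many leaves of a sampled tree while keeping it uniform.
- Nunes, Iacobelli and Figueiredo [18] complete suitable initial subtrees with Wilson's algorithm. They find such subtrees in special graphs, for example complete and edge-transitive ones.

Finally, local computation algorithms [19] answer membership queries about one spanning tree of an expander. There the user chooses the edges, whereas here the algorithm chooses them and the graph is arbitrary.

## 2 Preliminaries and Techniques

We fix the model and the distributions, and then prove the lemma on which all our algorithms rest.

### 2.1 Graph Notation and Data Structure

Undirected graphs $G=(V,E)$ are simple and connected, with $V=\{1,\dots,n\}$, $n\ge2$ and $|E|=m$. We write $d_v$ for the degree of $v$, $\delta$ for the minimum degree, and $\overline\Delta=2m/n$.

We use a word RAM with lazily initialized memory, as in [10]. An algorithm knows $n$ and can look up a degree in constant time. With *adjacency arrays* it can also look up the $i$-th neighbor of a vertex in constant time. Section 3.2 needs only the sequential adjacency lists of [10]. Drawing a uniform number from a given range takes one step. So does comparing edge weights or doing arithmetic on the conductances defined next.

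We use Hoeffding's inequality [13] in the following form. Take $t$ values in $\{0,1\}$ that are independent, or are drawn without replacement from a fixed population. Their sum is at least $at$ below its mean with probability at most $e^{-2a^2t}$, and the same holds above the mean.

### 2.2 Random Spanning Trees

For an unweighted graph, $\mu$ is the uniform distribution on its spanning trees. A weighted graph has *weights* $w(e)\in\mathbb R$ and *conductances* $\gamma(e)>0$. Then $\mu$ is the distribution on the MSTs for $w$ with

$$\mu(T)\propto\prod_{e\in T}\gamma(e).$$

Constant $w$ gives the usual weighted random spanning tree, and constant $\gamma$ gives a uniformly random MST. For directed graphs we use the same definitions with *directed spanning trees* (DSTs), in which all edges point away from the root.

A *sampler* with *error* $\eta$ returns a tree in the support of $\mu$, with distribution within total variation distance $\eta$ of $\mu$. For undirected graphs with constant $w$, there is a sampler that takes $O(m\log n\log(n/\eta))$ steps [3, Theorem 2].

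Let $L$ be the Laplacian of an unweighted undirected graph. The effective resistance of an edge $e=xy$ is

$$R_e=(\mathbf 1_x-\mathbf 1_y)^\top L^+(\mathbf 1_x-\mathbf 1_y)=\max_{f\text{ nonconstant}}\frac{(f(x)-f(y))^2}{f^\top Lf}.$$

By Kirchhoff's theorem, $R_e$ is the probability that $e$ lies in the uniform spanning tree [16]. In particular, $R_e\le1$ and $\sum_eR_e=n-1$.

### 2.3 Enumeration of Random Solutions

An enumeration algorithm has *error* $\eta$ if the multiset of edges it emits is within total variation distance $\eta$ of $\mu$. It may emit them in any order. It *fixes* an edge by appending it to a solution queue, and this is irrevocable. Preprocessing $p$ and delay $d$ mean that the first edge leaves the queue within $p+d$ steps and each later edge within $d$ further steps.

If the queue is empty when an edge is due, our algorithms wait. Bad luck can therefore increase the delay, but never the error.

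### 2.4 Replaying Pivots for Upper Bounds

Let $G$ be undirected. Let $N^*(v)$ be the set of neighbors joined to $v$ by an edge of minimum weight among the edges at $v$. Put

$$\Gamma(v)=\sum_{u\in N^*(v)}\gamma(vu),\qquad P(v,u)=\frac{\gamma(vu)}{\Gamma(v)}\quad\text{for }u\in N^*(v),$$

and $P(v,u)=0$ otherwise. In an unweighted graph, $P(v,\cdot)$ is uniform on the neighbors of $v$.

For a spanning tree $T$ and an edge $vu$ of $G$, let $vu'$ be the first edge on the path from $v$ to $u$ in $T$. The *pivot* at $v$ towards $u$ is the map

$$\phi_{v,u}(T)=T-vu'+vu.$$

The result is a spanning tree that contains $vu$. A pivot at $v$ can only remove an edge incident to $v$.

**Lemma 1.** *Fix $v$. If $T\sim\mu$ and $U\sim P(v,\cdot)$ are independent, then $\phi_{v,U}(T)\sim\mu$.*

*Proof.* Let $T$ be an MST, let $u\in N^*(v)$, and suppose that $T'=\phi_{v,u}(T)=T-vu'+vu$ differs from $T$. We have $w(vu)\le w(vu')$, and minimality of $T$ forces equality. Hence $T'$ is an MST and $u'\in N^*(v)$.

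The path from $v$ to $u'$ in $T'$ starts with $vu$, so $\phi_{v,u'}(T')=T$. No other neighbors lead from $T$ to $T'$ or back. Finally, $\mu(T)P(v,u)=\mu(T')P(v,u')$. The random pivot is thus reversible with respect to $\mu$. ∎

A *log* is an almost surely finite sequence $(v_1,u_1),\dots,(v_K,u_K)$ generated as follows. In round $i$, a procedure looks at the earlier entries and at its private coins. It either stops or selects $v_i$. In the latter case $u_i\sim P(v_i,\cdot)$ is drawn with fresh randomness. The *replay* of the log is

$$\Phi=\phi_{v_1,u_1}\circ\phi_{v_2,u_2}\circ\dots\circ\phi_{v_K,u_K}.$$

Note that the first entry of the log is applied last.

**Lemma 2.** *Let $T_0$ be the output of a sampler with error $\eta$, independent of the log. Then $\Phi(T_0)$ is within total variation distance $\eta$ of $\mu$. It can be computed from $T_0$ in $O((n+K)\log n)$ steps.*

*Proof.* First let $T_0\sim\mu$, and fix the private coins. Suppose that $K\le k$ always holds, and use induction on $k$. If the procedure stops immediately, there is nothing to show. Otherwise $v_1$ is a fixed vertex.

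Conditioned on any value of $u_1$, the remaining entries form a log of length at most $k-1$. By induction, their replay maps $T_0$ to a tree $T'$ with conditional distribution $\mu$. So $T'\sim\mu$ is independent of $u_1$, and Lemma 1 gives $\Phi(T_0)=\phi_{v_1,u_1}(T')\sim\mu$.

For unbounded $K$, truncate the log after $k$ entries. This changes the result with probability at most $\Pr[K>k]$, which tends to $0$. For $\eta>0$, recall that applying an independent random map cannot increase total variation distance.

To compute $\phi_{v,u}$, make $u$ the root, cut $v$ from its parent, and link $v$ to $u$. Link-cut trees do this in $O(\log n)$ amortized time [23]. ∎

An algorithm may therefore fix any edge that lies in $\Phi(T_0)$ for *every* tree $T_0$. It remains to design short logs with many such edges.

### 2.5 Random Inputs for Lower Bounds

The adversaries of [10] argue against deterministic algorithms. We replace them by distributions on inputs. Each step of an algorithm can make at most one degree or neighbor query and emit at most one edge. Our lower bounds allow adjacency arrays. For directed graphs they allow queries to both incoming and outgoing edges.

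## 3 Theoretical Results

We treat undirected graphs first, and then show that their algorithms have no directed counterpart.

### 3.1 Undirected Uniform Spanning Trees

We begin with a lower bound. It chains together copies of the two-clique construction of [10], so that it also applies to randomized algorithms and to incomplete trees.

**Theorem 3.** *Let $k,b\ge2$, $n=2kb$ and $\varepsilon=1/(8k)$. There is a distribution on connected $(2k-1)$-regular graphs with $n$ vertices, and thus $m=\Theta(n/\varepsilon)$ edges, with the following property. For every randomized algorithm, the edges emitted in the first $m/1024$ steps form a forest of the input with at least $n-1-\varepsilon n$ edges with probability at most $1/4$.*

*Proof.* Take $b$ cliques of size $2k$, each split into a left and a right half. Independently for each $i<b$, pick a uniform ordered pair $(x,x')$ of distinct vertices in the right half of clique $i$. Pick such a pair $(y,y')$ in the left half of clique $i+1$ as well. Replace $xx'$ and $yy'$ by $xy$ and $x'y'$, reusing the vacated array positions. We call the two new edges *switch $i$*.

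If $k\le256$, then $m/1024<n/4$ steps do not suffice to emit enough edges. So let $k>256$, and put $M=\binom k2$.

A forest that avoids $j$ switches has at most $n-1-j$ edges. Since $\varepsilon n=b/4\le(b-1)/2$, a successful algorithm emits edges from at least $(b-1)/2$ switches.

Call a switch *found* once a query returns one of its edges. Modify the algorithm so that, when it first emits an edge between cliques $i$ and $i+1$, it reads the whole array of one endpoint. A successful run then finds at least $(b-1)/2$ switches. As $m\le16M(b-1)$ and $2k\le M/64$, the number of queries is at most

$$\frac m{1024}+2k(b-1)\le\frac{M(b-1)}{32}=:t.$$

A query *probes* switch $i$ if its position originally held an edge inside one of the two halves used by that switch. Only such queries can find the switch, and each query probes at most one switch.

Suppose a switch has not been found after fewer than $M/2$ probes. Given all answers so far, each of its two removed edges is uniform among more than $M/2$ candidates. The next probe therefore finds it with probability at most $2/M$. Moreover, at most $2t/M$ switches receive $M/2$ or more probes.

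The expected number of switches found is thus at most $4t/M=(b-1)/8$. Markov's inequality finishes the proof. ∎

In particular, no algorithm with error at most $1/4$ achieves preprocessing $o(m)$ and delay $o(\overline\Delta)$ with high probability. Also, an algorithm with preprocessing $p$ and delay $d$ samples a tree in $O(p+nd)$ steps. Without preprocessing, the best delay we can hope for is therefore of order $\mathcal T/n$, where $\mathcal T$ is the time of the best sampler.

Our first algorithm reaches this up to an additive $O(\log n)$. Write $v\prec u$ if $(d_v,v)$ is lexicographically smaller than $(d_u,u)$.

**Phase 1: Credit Accumulation.** Go through the vertices in uniformly random order, using a Fisher–Yates shuffle on a lazily initialized array. For each $v$, draw and store a uniform neighbor $u_v$. If $v\prec u_v$, fix the edge $vu_v$. We call this the *trial* of $v$.

**Phase 2: Extension.** Form the log of all pairs $(v,u_v)$, in increasing $\prec$-order of $v$. Run the sampler to obtain $T_0$, and compute $T=\Phi(T_0)$.

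**Phase 3: Output Finalization.** Fix the edges of $T$ that are not yet fixed. An edge $vu$ with $v\prec u$ was fixed earlier exactly if $u_v=u$.

**Theorem 4.** *Consider a sampler for uniform spanning trees with error $\eta$, space $\mathcal S$, and a time bound $\mathcal T$ that is computable in $O(n)$ steps. Let $c>0$ be a constant. Given adjacency arrays, a uniform spanning tree can be enumerated with error at most $\eta$ in space $O(n+\mathcal S)$. With probability at least $1-n^{-c}$, the algorithm*

1. *needs no preprocessing and has delay $O(\mathcal T/n+\log n)$, and*
2. *has fixed $k$ edges after $O(k+\log n)$ steps, for every $k\le n/4$.*

*Proof.* **Correctness.** The neighbors $u_v$ are independent, so the sorted list is distributed as a log. By Lemma 2, the tree $T$ has error at most $\eta$.

Let $v\prec u_v$. During the replay, the edge $vu_v$ is present right after the pivot at $v$. All subsequent pivots take place at vertices $z\prec v$. Such a vertex is neither $v$ nor $u_v$, so the edge survives. Each edge fixed in Phase 1 is fixed by its $\prec$-smaller endpoint, and hence only once. The algorithm thus emits exactly the edges of $T$.

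**Time Complexity.** Let $S=\{v: v\prec u_v\}$. Since $v\prec u$ implies $d_v\le d_u$,

$$\mathbb E|S|=\sum_{vu\in E,\ v\prec u}\frac1{d_v}\ \ge\ \frac12\sum_{vu\in E}\Big(\frac1{d_v}+\frac1{d_u}\Big)=\frac n2 .$$

The events $v\in S$ are independent, so $|S|\ge3n/8$ except with probability $e^{-n/32}$. Given such a set $S$, the first $t$ trials fix at least $t/4$ edges except with probability $e^{-t/32}$.

Let $\kappa=\lceil32(c+2)\ln n\rceil$. We may assume $n\ge\kappa$, as otherwise $n$ is bounded by a constant. By a union bound, the first $t$ trials fix at least $t/4$ edges for all $\kappa\le t\le n$, except with probability $(n+1)n^{-c-2}\le n^{-c}$. Each trial takes constant time, which proves the second claim.

During Phase 1, the algorithm emits one edge per $\kappa$ trials. On the event above, an edge is always available when due, and at least $n/8$ edges remain queued at the end of the phase. The algorithm spreads $\lfloor n/16\rfloor$ of them evenly over the computation of $\mathcal T$. It spreads another $\lfloor n/16\rfloor$ over Phases 2 and 3, which take $O(\mathcal T+n\log n)$ steps by Lemma 2. This proves the first claim.

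**Space Complexity.** The shuffle, the log, the queue and the link-cut trees each use $O(n)$ words. ∎

The error bound does not depend on the running time of the sampler. An exact sampler with random running time gives exactly uniform output, and the delay analysis applies to the runs in which the sampler finishes within $\mathcal T$ steps.

The algorithm above is guaranteed to fix only a constant fraction of the tree early. To fix almost all of it, we use random walks as the log. A single walk can spend too long among vertices it has already seen, so we restart. A restart loses edges where a new walk meets an old one. To keep this loss small, we run long walks first and make them gradually shorter.

For $q>0$, a *$q$-walk* is a simple random walk that stops with probability $q/(1+q)$ before each step. Its expected length is $1/q$. It is *stationary* if it starts at each vertex $z$ with probability $d_z/(2m)$. Let $N=\lceil2500\,m/(\varepsilon\delta)\rceil$.

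**Phase 1: Restarted Walks.** For $i=1,\dots,N$, run an independent stationary $(i/N)$-walk, and append each of its steps to the log. When the walk steps from $y$ to $x$, fix the edge $yx$ if both of the following hold:

- no walk, including the current one, has visited $x$ before;
- no earlier walk has visited $y$.

**Phases 2 and 3.** Sample $T_0$, compute $\Phi(T_0)$, and fix its remaining edges.

The analysis needs two lemmas. The first concerns a single walk.

**Lemma 5.** *Let $xy\in E$. Let $p$ be the probability that a stationary $q$-walk visits $x$. Let $a$ be the probability that it first reaches $x$ by a step from $y$, and let $\beta$ be the probability that it visits $y$ but not $x$. Let $h$ be the probability that a $q$-walk started at $y$ never visits $x$. Then*

$$a=\frac h{2mq},\qquad h\le 2mq\,p\,R_{xy},\qquad \beta(1-h)\le ph .$$

*Proof.* Let $z_0,\dots,z_t=y$ be a walk in $G$ that avoids $x$. A stationary $q$-walk begins with $z_0,\dots,z_t,x$ with probability

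$$\frac1{2m}(1+q)^{-t-1}\prod_{s=1}^t\frac1{d_{z_s}}.$$

A $q$-walk from $y$ equals $z_t,\dots,z_0$ with $2mq$ times this probability. Summing over all such walks gives the first claim.

For the second claim, let $f(z)$ be the probability that a $q$-walk from $z$ visits $x$. For $z\ne x$, conditioning on the first step gives $(Lf)(z)=-qd_zf(z)$. The entries of $Lf$ sum to zero, so

$$Lf=\sum_z qd_zf(z)\,(\mathbf 1_x-\mathbf 1_z).$$

Let $\psi=L^+(\mathbf 1_x-\mathbf 1_y)$. Then $\psi(x)-\psi(y)=R_{xy}$, and by the maximum principle $\psi$ attains its minimum at $y$. Hence

$$h=f(x)-f(y)=\psi^\top Lf=\sum_z qd_zf(z)\big(\psi(x)-\psi(z)\big)\le 2mq\,p\,R_{xy}.$$

For the third claim, let $\alpha$ be the probability that the stationary walk visits $y$ without having visited $x$ before. The strong Markov property gives $\beta=\alpha h$ and $\alpha(1-h)\le p$. ∎

The second lemma rests on a lower bound for resistances due to Coppersmith, Feige and Shearer [11], whose short proof we include.

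**Lemma 6.** $\sum_{e\in E}R_e^2\le3n/\delta$.

*Proof.* For $e=xy$, put $\rho_e=\frac1{d_x+1}+\frac1{d_y+1}$. Let $f(x)=\frac1{d_x+1}$, $f(y)=-\frac1{d_y+1}$, and $f=0$ elsewhere. Then

$$f^\top Lf\le(d_x+1)f(x)^2+(d_y+1)f(y)^2=\rho_e,$$

so $R_e\ge\rho_e^2/\rho_e=\rho_e$.

Next, $\sum_e\rho_e=\sum_x\frac{d_x}{d_x+1}\ge n-n/\delta$, and therefore $\sum_e(R_e-\rho_e)\le n/\delta$. Using $R_e\le1$, we get

$$R_e^2=R_e\rho_e+R_e(R_e-\rho_e)\le\tfrac2\delta R_e+(R_e-\rho_e).$$

Summing over all edges proves the lemma. ∎

**Theorem 7.** *Consider a sampler for uniform spanning trees with error $\eta$ and expected time $\mathcal T$, and let $1/n\le\varepsilon<1$. Given adjacency arrays, a uniform spanning tree can be enumerated with error at most $\eta$ as follows. A first phase takes $O(\frac m{\varepsilon\delta}\log n)$ expected steps and leaves at most $\varepsilon n$ tree edges unfixed in expectation. The remaining edges follow after $O(\mathcal T+\frac m{\varepsilon\delta}\log^2n)$ further expected steps.*

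*Proof.* **Correctness.** Starting vertices and stopping decisions are private coins, so the steps of the walks form a log. By Lemma 2, it suffices to show that every fixed edge lies in $\Phi(T_0)$.

Let $Y_0,Y_1,\dots$ be a walk that fixes $yx$, where $y=Y_j$ and $x=Y_{j+1}$. We claim the following for $s=j,j-1,\dots,0$: right after the replay applies $\phi_{Y_s,Y_{s+1}}$, the vertex $y$ is the parent of $x$ in the tree rooted at $Y_s$.

For $s=j$ this holds because the tree contains $yx$ and is rooted at $y$. For $s<j$, root the tree at $Y_{s+1}$ before the pivot. The pivot deletes the edge from $Y_s$ to its parent. Rooting the result at $Y_s$ makes $Y_s$ the parent of $Y_{s+1}$, and all other vertices keep their parents. As $x\notin\{Y_0,\dots,Y_j\}$, the claim follows.

The remaining pivots of the replay belong to earlier walks. These visit neither $x$ nor $y$, so $yx$ survives. No edge is fixed twice, since an edge is fixed only at the moment its later endpoint is first visited.

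**Number of Fixed Edges.** For the analysis, continue the sequence of walks for all $i\ge1$. Let $I_x$ be the index of the first walk that visits $x$. It is almost surely finite. Put $\lambda=N/(2m)$.

Fix an ordered pair $(y,x)$ of adjacent vertices, and write $R=R_{xy}$. Let $p_i,a_i,\beta_i,h_i$ be the quantities of Lemma 5 for $q=i/N$, and put $\Lambda_i=p_1+\dots+p_i$. Later walks are stochastically shorter, so $p_i$ is nonincreasing and $h_i$ is nondecreasing. Since $2mq=i/\lambda$, Lemma 5 gives

$$a_i\le p_iR,\qquad h_i\le\frac{ip_iR}\lambda\le\frac{\Lambda_iR}\lambda. \tag{1}$$

Let $Q_i=\Pr[I_y<i\le I_x]$. On this event, the first $i-1$ walks avoid $x$ and one of them visits $y$. If $h_i\le1/2$, then Lemma 5 gives $\beta_j\le2p_jh_i$ for all $j<i$. Hence

$$Q_i\le\sum_{j<i}\beta_j\prod_{l<i,\ l\ne j}(1-p_l)\le2h_i\Lambda_i\,e^{2-\Lambda_i}.$$

If $h_i>1/2$, then $Q_i\le\prod_{l<i}(1-p_l)\le2h_ie^{2-\Lambda_i}$. By (1), in both cases

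$$Q_i\le\frac{2e^2R}\lambda\,\Lambda_i(1+\Lambda_i)\,e^{-\Lambda_i}.$$

The interval $[\Lambda_{i-1},\Lambda_i]$ has length $p_i$, and every $t$ in it satisfies $t\le\Lambda_i\le t+1$. Walk $i$ is independent of the earlier walks, so

$$\Pr[I_y<I_x]=\sum_ip_iQ_i\le\frac{2e^2R}\lambda\int_0^\infty(t+1)(t+2)e^{-t}\,dt=\frac{14e^2R}{\lambda}\le\frac{104R}\lambda. \tag{2}$$

Using (1) again,

$$\Pr[I_y<I_x\text{ and walk }I_x\text{ first reaches }x\text{ from }y]=\sum_ia_iQ_i\le\frac{104R^2}\lambda. \tag{3}$$

The first visit to a vertex $x$ fixes an edge unless one of three things happens.

1. *We have $I_x>N$.* Then none of the $N$ walks starts at $x$. This has probability at most $e^{-\lambda\delta}\le1/(\lambda\delta)$.
2. *Walk $I_x$ first reaches $x$ from a vertex $y$ with $I_y<I_x$.* By (3), the expected number of such $x$ is at most $\frac{208}\lambda\sum_eR_e^2$.
3. *Walk $I_x$ starts at $x$.* The number of such $x$ is at most the number of distinct values of $I$. For any spanning tree, this is at most one plus the number of tree edges whose endpoints have different values. Take an independent uniform spanning tree. By Kirchhoff's theorem and (2), the expected number of such $x$ is at most $1+\frac{208}\lambda\sum_eR_e^2$.

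Let $F$ be the set of edges fixed in Phase 1. Lemma 6 and $\lambda\delta\ge1250/\varepsilon$ give

$$\mathbb E\big[n-1-|F|\big]\le\frac{(1+3\cdot416)\,n}{\lambda\delta}\le\varepsilon n .$$

**Time Complexity.** Computing $m$, $\delta$ and the prefix sums of the degrees takes $O(n)\subseteq O(m/\delta)$ steps. Each starting vertex is then drawn by binary search in $O(\log n)$ steps. The expected length of the log is $\sum_{i\le N}N/i\in O(N\log n)$, and each entry is handled in constant time. Lemma 2 bounds the cost of the replay. ∎

For regular graphs we have $m/\delta=n/2$, so Phase 1 takes $O(\frac n\varepsilon\log n)$ expected steps whatever the degree. Conversely, suppose an algorithm leaves at most $\varepsilon n/4$ edges unfixed in expectation after expected time $t$. By Markov's inequality, with probability at least $1/2$ it leaves at most $\varepsilon n$ edges unfixed after time $4t$. On the graphs of Theorem 3 this forces $t\in\Omega(n/\varepsilon)$.

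### 3.2 Undirected Weighted Random Spanning Trees

With weights, drawing from $P(v,\cdot)$ requires reading the whole list of $v$. A trial becomes a randomized version of a step of Borůvka's algorithm [7]. To keep trials cheap, we pivot only at vertices of small degree.

Let $\kappa=\lceil512(c+2)\ln n\rceil$ for a constant $c>0$. Let $w^*(v)$ be the smallest weight of an edge at $v$.

**Phase 1: Credit Accumulation.** Let $\tau$ be the median degree of $2\kappa+1$ independent uniform vertices, and let $B=\{v:d_v\le\tau\}$. Define $\prec$ by placing $B$ first, ordered lexicographically by the key $(-w^*(v),\Gamma(v),v)$. The other vertices follow in any order.

Go through all vertices in random order. The trial of a vertex outside $B$ does nothing. The trial of $v\in B$ computes the key of $v$, draws $u_v\sim P(v,\cdot)$, and fixes $vu_v$ if $v\prec u_v$. This comparison reads the list of $u_v$ only if $u_v\in B$.

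**Phases 2 and 3.** Proceed as for Theorem 4, with the log of all pairs $(v,u_v)$ for $v\in B$ in increasing order.

**Theorem 8.** *Consider a sampler for $\mu$ on undirected weighted graphs with error $\eta$, space $\mathcal S$, and a time bound $\mathcal T\ge m$ that is computable in $O(m)$ steps. Given adjacency lists, a tree from $\mu$ can be enumerated with error at most $\eta$ in space $O(n+\mathcal S)$. With probability at least $1-n^{-c}$, the preprocessing is $O(\overline\Delta\log n)$ and the delay is $O(\mathcal T/n+\log n)$.*

*Proof.* **Correctness and Space Complexity.** Condition on $\tau$ and argue as for Theorem 4.

**Time Complexity.** We may assume $n\ge4\kappa$. At most a quarter of the vertices have degree above $4\overline\Delta$. Let $d^*$ be minimal such that at least $n/4$ vertices have degree at most $d^*$. Then fewer than a quarter have degree below $d^*$. By Hoeffding's inequality, $d^*\le\tau\le4\overline\Delta$ except with probability $2e^{-\kappa/8}$. In that case $|B|\ge n/4$, and each trial takes $O(\overline\Delta)$ steps.

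For $v\prec u$ in $B$, we claim that $P(u,v)\le P(v,u)$. Suppose that $P(u,v)>0$. Then

$$w(uv)=w^*(u)\le w^*(v)\le w(uv).$$

So $w^*(u)=w^*(v)$ and $u\in N^*(v)$. The order now gives $\Gamma(v)\le\Gamma(u)$, which proves the claim.

Summing over all such pairs shows that the expected number of trials in $B$ that fix no edge is at most the expected number that fix one. Hence $S=\{v\in B:v\prec u_v\}$ satisfies $\mathbb E|S|\ge|B|/2$. By independence, $|S|\ge3|B|/8\ge3n/32$ except with probability $e^{-n/128}$.

Given such a set $S$, the first $t$ trials fix at least $t/16$ edges except with probability $e^{-t/512}$. We require this for all $\kappa\le t\le n$. The total failure probability is at most $(n+3)e^{-\kappa/512}\le n^{-c}$.

The choice of $\tau$ and the first $\kappa$ trials form the preprocessing. Afterwards the algorithm emits one edge per $32$ trials, which gives delay $O(\overline\Delta)\subseteq O(\mathcal T/n)$. At the end of Phase 1 it has seen all degrees, so it knows $m$, and at least $n/32$ edges remain queued. Half of them cover the computation of $\mathcal T$. The other half cover the $O(\mathcal T+n\log n)$ steps of Phases 2 and 3. ∎

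**Corollary 9.** *Let $c>0$ be a constant. Given the adjacency lists of an undirected graph, a uniform spanning tree, a weighted random spanning tree, or a uniformly random MST can be enumerated with error $n^{-c}$. With probability at least $1-n^{-c}$, there is no preprocessing and the delay is $O(\overline\Delta\log^2n)$.*

*Proof.* It suffices to give a sampler for $\mu$ with $\mathcal T\in O(m\log^2n)$. The preprocessing of Theorem 8 then fits into the first delay.

For each weight value, form the multigraph of the edges of that weight, with all lighter edges contracted and loops deleted. An MST consists of one spanning tree of each component of each of these multigraphs. Under $\mu$ these trees are independent weighted random spanning trees.

Kruskal's algorithm finds all components in $O(m\log n)$ steps. They have at most $m$ edges in total, and fewer than $n$ of them contain an edge. Apply [3, Theorem 2] to each such component with error $n^{-c-1}$. Parallel edges are merged by adding their conductances, and a representative is then chosen in proportion to conductance. ∎

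### 3.3 Directed Uniform Spanning Trees

In a directed graph, one hidden edge can determine the direction of almost the whole random tree. As in [10], we use a long bidirected path. We attach small gadgets to its ends so that nearly all DSTs enter the path from one end only.

**Theorem 10.** *There is a constant $C$ such that the following holds for infinitely many $n$. Suppose an algorithm enumerates a uniform DST with given root, with error at most $1/5$. Then there is an $n$-vertex input with all in- and out-degrees at most $2$ on which, with probability greater than $1/2$, it emits at most $C\log n$ edges in its first $n/C$ steps.*

*Proof.* Let $\ell$ be large, and put $s=\lceil\log_2(100\ell)\rceil$. The graph $H$ has a root $r$ and a bidirected path $v_0,\dots,v_\ell$, drawn from left to right. Each end $v\in\{v_0,v_\ell\}$ has its own *gadget*, with vertices $f_1,\dots,f_s,g_1,\dots,g_s$ and edges

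$$r\to g_1\to\dots\to g_s\to v,\qquad v\to f_1\to\dots\to f_s,\qquad f_i\to g_i\quad(1\le i\le s).$$

So $n=\ell+4s+2$, and exactly $6s+2$ edges lie outside the path. The input is $H$ with one uniformly random path edge deleted. This edge is given by a position $j\in\{0,\dots,\ell-1\}$, between $v_j$ and $v_{j+1}$, and by an independent uniform direction.

We first count DSTs. Call a gadget *active* in a DST if the tree uses its edge $(g_s,v)$. The vertices $f_i$ are always descendants of $v$. In an active gadget, $g_s$ is an ancestor of $v$, so its parent cannot be $f_s$. Inductively, the whole path $r,g_1,\dots,g_s$ is forced. In an inactive gadget, each $g_i$ may use either incoming edge, which gives $2^s$ choices.

Suppose the rightward edge $(v_j,v_{j+1})$ is deleted. Then the right gadget must be active.

- If the left gadget is inactive, all path edges of the tree point left. There are $2^s$ such trees.
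- If the left gadget is active, the tree is determined by the last path vertex reached from the left. There are $j+1\le\ell$ such trees.

The other direction is symmetric. So a uniform DST contains a path edge pointing in the direction of the deleted edge with probability at most $\ell/2^s\le0.01$. Call an output *bad* if it contains such an edge or is not a DST. On every input, the algorithm's output is bad with probability at most $0.21$.

Now suppose that, on every input, the algorithm emits more than $6s+2$ edges within $\ell/100$ steps with probability at least $1/2$. Compare its first $\ell/100$ steps with a reference run that uses the same coins but receives its answers from $H$. The two agree unless the reference run queries $v_j$ or $v_{j+1}$. This has probability at most $1/50$.

With probability at least $0.48$, the reference run therefore avoids both vertices and emits more than $6s+2$ edges. This event and the edges emitted depend only on the coins and on $j$. If these edges include a repetition or a non-edge of $H$, the output is bad. Otherwise they include a path edge, and the first such edge points in the direction of the deleted edge with probability $1/2$.

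The output is thus bad with probability at least $0.24$, a contradiction. ∎

These graphs have $m=\Theta(n)$. Hence preprocessing $\Omega(m)$ or delay $\Omega(m/\log m)$ is necessary, although an arbitrary DST of the same graphs can be enumerated with constant delay [10].

### 3.4 Directed Weighted Random Spanning Trees

With conductances, each gadget shrinks to one edge, and even the first output needs linear time.

**Theorem 11.** *Let $n\ge3$. Suppose an algorithm enumerates a conductance-weighted random DST with given root, with error at most $1/5$. Then there is an $n$-vertex input with all in- and out-degrees at most $2$ on which, with probability greater than $1/2$, it emits nothing in its first $(n-2)/100$ steps.*

*Proof.* Let $\ell=n-2$. In the previous construction, replace the gadgets by edges $(r,v_0)$ and $(r,v_\ell)$ of conductance $1$. Count the first as pointing right and the second as pointing left. Give each path edge conductance $100\ell$, and again delete a random path edge.

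Exactly one DST has no edge pointing in the direction of the deleted edge. Its conductance product is $(100\ell)^\ell$. There are at most $\ell$ other DSTs. Each uses both root edges and has product $(100\ell)^{\ell-1}$, so together they have probability at most $0.01$.

Every edge now has a direction. The comparison with a reference run from the proof of Theorem 10 therefore applies to the first emitted edge. ∎

## 4 Conclusions and Future Work

In undirected graphs, a random spanning tree can be emitted almost as evenly as an arbitrary one. Apart from an additive $\log n$, the remaining gap in the delay is the gap in the total time of sampling. In directed graphs, uniformity makes efficient enumeration impossible in the worst case.

We leave three questions open. Can the replay in Theorem 4 be done in linear time? Can $m/\delta$ in Theorem 7 be replaced by $n$ for all graphs, and is the logarithm there needed? Finally, which other distributions, such as random matchings or colorings, have a Markov chain whose last steps reveal a large part of the sample?
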